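# When Can More Clients Make a Causal Repair Easier to Form?

Claude

*Autonomous unpublished manuscript*

## Abstract

In client-local federated causal analysis, a conditional-independence (CI) test returns its correct answer if some client holds a fixed minimum number of records in every conditioning stratum, and abstains otherwise. An exact repair is a set of tests that settles a causal target. We deal one i.i.d. sample evenly among $K$ clients and determine how repairs can depend on $K$, taking limits over growing tasks at each fixed $K$. Larger clients can be worse: on a family of binary networks, with probability tending to one, the target can be settled when $K$ is odd and cannot be settled when $K$ is even. In general, divisibility is the only constraint. A function $f$ with values in $[0,1]$ is the limiting probability of forming some repair if and only if $f(K)\ge f(K')$ whenever $K$ divides $K'$. Finitely many repairs of one task can follow any such functions simultaneously, so their ranking can be prescribed at every $K$. We also characterise the deterministic limits of the minimum number of tests. Finally, for $K\ge2$, a repair whose formation probability rises by $1/2$ between $K$ and $K+1$ clients needs $e^{\Omega(K)}$ tests, and $e^{O(K\log K)}$ tests suffice.

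## 1 Introduction

A study can recruit a fixed number of patients from one population, and can divide them evenly between two hospitals or among three. Its conclusion rests on several tests, each of which must be run inside a single hospital. Two hospitals seem the safer choice, since each is more likely to see all the patient groups that a test requires. For any one test, this reasoning is correct. For the study as a whole it can fail: three hospitals may almost always complete the analysis while two almost never do. *When does dividing the same sample among more clients make causal evidence easier to form?*

We work in the model of Anonymous (2027), where an *exact repair* is a set of CI queries that resolves a target and its *readiness* is the probability that all its queries can be formed. That paper proves that a target costing one query after pooling can cost $h$ queries locally. It also shows that increasing the number of identically distributed clients can reverse the preference between two repairs, through a decline in the readiness of the shorter one. In its experiments, all 361 comparable homogeneous fixed-total readiness frontiers are non-increasing in the client count. Those experiments repeatedly split existing clients, and the paper makes no claim about other comparisons.

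We determine how far these cost separations and reversals extend as the client count varies. Throughout, records are i.i.d., client sizes differ by at most one, queries have unit cost, and all strata share a fixed threshold. Limits are taken over growing tasks, at each fixed client count. Our contributions are as follows.

- **Readiness can follow any pattern compatible with divisibility.** It can track the parity of $K$ in binary networks of in-degree two. On general finite-discrete networks, we characterise all limiting readiness profiles, jointly for any finite number of competing repairs.
- **Repair cost obeys exactly one packing condition.** We characterise all deterministic limiting cost profiles. For example, the costs with one, two and three clients can be $1,h,3$ for any $h$.
- **Recovering readiness requires long repairs.** For an $h$-query repair, an additional client raises readiness by at most $(1+\ln h)/K$. A nearly matching construction shows that the best repair of at most $h$ queries can regain readiness $(\log h)^{1+o(1)}$ times over equal-size splits, and no more often.

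## 2 Related Work

**Federated evidence and restricted conditioning.** The closest work is Anonymous (2027). From it we take the evidence model, the two-node ambiguity modules, the perturbation to a faithful law, and the observation that splitting a client cannot create a ready query. Wang et al. (2023) and Hahn et al. (2026) combine client statistics before deciding a test, as in the pooled interface. Kocaoglu (2023) and Lee et al. (2025) study causal discovery from a given collection of conditioning sets. Here that collection is random, and we study how it changes with the number of clients.

**Monotone events and random coverage.** The single-client inequality in Lem. 1 is a case of the Loomis–Whitney inequality (Loomis & Whitney, 1949; Finner, 1992). It parallels the increasing-failure-rate-average property of coherent systems (Birnbaum et al., 1966). Our parity example reduces to the completeness of a random intersection graph (Karoński et al., 1999) whose labels are clients. Rounding effects also arise when a storage budget is spread over unreliable nodes (Leong et al., 2012). We know of no earlier characterisation of readiness or repair cost as a function of the client count.

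**Combinatorial and probabilistic tools.** We prescribe repair families through blocker duality (Edmonds & Fulkerson, 1970). Our comparison of distant client counts uses Poisson interpolation in the style of Franz & Leone (2003).

## 3 Problem Formulation

**Tasks and repairs.** A task consists of a finite class $\mathcal G$ of DAGs on finite-valued variables and a non-constant target summary $\mathcal L_T$. Every query $I=(a,b,S)$ is admissible. Its label says whether $S$ d-separates $a$ and $b$. A query set $\mathcal Q$ is an *exact repair* if any two candidates with different summaries disagree on some label in $\mathcal Q$. Its cost is $|\mathcal Q|$.

**Evidence formation.** Fix an integer $m\ge1$ for the whole paper. A table is *ready* for $(a,b,S)$ if every joint state of $S$ occurs in it at least $m$ times. A query is ready if some client's table is ready for it. Ready queries return their correct labels, and the others abstain. A repair is ready if all its queries are, possibly at different clients.

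**Fixed-total federations.** An *instance* consists of a task, a strictly positive law faithful to a reference candidate, and a sample size $N$. Draw $N$ i.i.d. records. The federation $\Gamma_K$ deals them in rotation to $K$ clients. Thus all $\Gamma_K$ share one pooled sample, and $\Gamma_1$ is the pooled interface. Write

$$\rho_K(\mathcal Q)=\Pr[\mathcal Q\text{ is ready in }\Gamma_K],\qquad M_K=\min\{|\mathcal Q|:\mathcal Q\text{ is an exact repair ready in }\Gamma_K\},$$

with $\min\varnothing=\infty$. We use $\mathbb N=\{1,2,\dots\}$ and $[n]=\{1,\dots,n\}$.

## 4 Exact Repairs Across Client Counts

### 4.1 From Conditioning Sets to Causal Tasks

A *design* specifies:

- a DAG $D$ on finitely many variables $W$, each with finitely many and at least two states;
- a law $P$ Markov to $D$, possibly with zeros;
- finitely many non-empty sets $S_j\subseteq W$, indexed by $j\in J$, with repetitions allowed;
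- a non-empty family $\mathcal R$ of non-empty subsets of $J$, none containing another.

Unless specified otherwise, $D$ is complete, so $P$ is unrestricted.

**Proposition 1 (Causal Realisation).** *For every design, sample size $N$ and $\delta>0$, there is an instance with distinct queries $I_j$, $j\in J$, having conditioning sets $S_j$, such that:*

*(a) Its inclusion-minimal exact repairs are precisely the sets $\{I_j:j\in R\}$, $R\in\mathcal R$, and those obtained from them by enlarging conditioning sets.*

*(b) The $W$-columns of the sample have a law within total variation $\delta$ of $P^{\otimes N}$.*

*(c) On every realised federation, the optimal worst-case cost of an exact adaptive protocol equals $M_K$.*

Enlarging a conditioning set cannot make an unready query ready. The design therefore controls the complete repair family. As in Anonymous (2027), the candidate class supplies the background knowledge that links the queries to the target. App. A gives the proof.

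### 4.2 How Readiness Depends on the Client Count

**Theorem 1 (Parity in Binary Networks).** *There is a sequence of instances with binary variables and in-degree at most two, and exact repairs $\mathcal Q$ with conditioning sets of size two, such that for every fixed $K$,*

$$\rho_K(\mathcal Q)\to1\quad\text{if }K\text{ is odd},\qquad \Pr[M_K=\infty]\to1\quad\text{if }K\text{ is even}.$$

**Remark 1 (Why three hospitals can beat two).** Suppose that many assays detect one disease, and each has rare false positives. Conditioning on two assays requires a hospital that has seen false positives of both. We choose the rates so that an assay's false positives can avoid half of the hospitals, but no larger fraction. When $K$ is odd, each assay is represented in a strict majority of hospitals, and any two majorities meet. When $K$ is even, two assays can avoid complementary halves. App. B gives the proof.

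The next theorem identifies every possible pattern.

**Theorem 2 (All Limiting Readiness Profiles).**

*(a) In every instance, $\rho_K(\mathcal Q)\ge\rho_{K'}(\mathcal Q)$ whenever $K\mid K'$.*

*(b) Let $f_1,\dots,f_r:\mathbb N\to[0,1]$ satisfy $f_i(K)\ge f_i(K')$ whenever $K\mid K'$. There is a sequence of instances with inclusion-minimal exact repairs of costs $|\mathcal Q_1|<\dots<|\mathcal Q_r|$ such that*

$$\rho_K(\mathcal Q_i)\to f_i(K)\qquad\text{for every fixed }K\text{ and }i.$$

*Every other inclusion-minimal exact repair arises from one of these by enlarging conditioning sets.*

**Corollary 1 (Arbitrary Repair Orderings).** *Any sequence of strict readiness rankings of $r$ repairs, one ranking for each $K$, occurs in the limit. On any set of client counts greater than one in which no count divides another, such as $\{L+1,\dots,2L\}$, the limiting readiness values can be prescribed arbitrarily while every pooled readiness tends to one.*

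**Remark 2 (What a doubling grid can show).** The fixed-total design of Anonymous (2027, App. K.3.3) uses $K=2,4,\dots,256$. By Thm. 2, divisibility chains such as this one are exactly the grids on which readiness is non-increasing in every instance.

*Proof idea.* For each $q$, we construct queries with $q$ rare states. A rare state can be absent from a fraction $1/q$ of the sample, but not from much more. Blocking every client then requires dividing the clients into $q$ equal groups. A Gaussian fluctuation of the pooled sample, shared by all $q$, decides whether this obstruction occurs. App. C gives the details.

### 4.3 How Repair Cost Depends on the Client Count

A repair of cost $c$ needs at most $c$ clients. This gives costs a constraint beyond divisibility.

**Theorem 3 (All Deterministic Limiting Cost Profiles).** *Let $c:\mathbb N\to\mathbb N\cup\{\infty\}$. There is a sequence of instances with $N\to\infty$ and $\Pr[M_K=c(K)]\to1$ for every fixed $K$ if and only if, for all $K,K'$,*

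$$\min\{c(K'),K'\}\le K\lfloor K'/K\rfloor\quad\Longrightarrow\quad c(K)\le c(K').\tag{1}$$

*When (1) holds, the instances can be chosen so that $M_K$ is also the optimal adaptive cost.*

**Remark 3 (Examples).** Condition (1) permits the profile $1,h,3,\infty,\infty,\dots$ for every $h$. Three is the smallest cost for which this happens, since $c(3)\le2$ forces $c(2)\le c(3)$. The condition also permits $c(K)=K$ when $K$ is one or a prime, with $c(K)=\infty$ otherwise.

*Proof idea.* The number $K\lfloor K'/K\rfloor$ counts the tables of size $N/K'$ that fit inside $K$ tables of size $N/K$. Exchangeability makes the resulting constraint necessary. For sufficiency, we construct repairs that certify the presence of disjoint tables of prescribed size. App. D proves both directions.

### 4.4 When Monotonicity Is Preserved

**Theorem 4 (Short Repairs Are Nearly Monotone).** *In any instance, let $\mathcal Q$ consist of $h\ge1$ queries, and write $\rho_K=\rho_K(\mathcal Q)$.*

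*(a) If $h=1$, then $\rho_K$ is non-increasing in $K$.*

*(b) For every $K$, $\ \rho_{K+1}-\rho_K\le(1+\ln h)/K$.*

*(c) If $K<K'$ both divide $N$, then $\rho_{K'}-\rho_K\le5\ln(hK)/\sqrt K$.*

**Remark 4 (The effect comes from dependence).** By part (a), no individual query gains readiness when $K$ increases, even in Thms. 1–3. Every gain for a repair comes from the dependence among its queries.

**Theorem 5 (Nearly Shortest Recoveries).** *For every $\delta\in(0,1)$ there is $C=C(m,\delta)$ with the following property. Let $L\ge2$ be an integer and $\mathcal K$ a non-empty set of integers in $(L,3L/2]$. There is an instance whose inclusion-minimal exact repairs all have at most $e^{CL\ln L}$ queries, and in which*

$$\Big|\max_{\mathcal Q\text{ exact}}\rho_K(\mathcal Q)-\mathbf 1[K\in\mathcal K]\Big|\le\delta\qquad(L\le K\le3L/2).$$

Let $F_K^h$ be the greatest readiness in $\Gamma_K$ of an exact repair with at most $h$ queries, or zero if there is none. A *recovery at budget $h$* is an interval $[K,K')$ such that $K<K'$ both divide $N$ and $F^h_{K'}\ge F^h_K+1/2$.

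**Corollary 2 (Length and Number of Recoveries).** *For $K\ge2$, the least size, over all instances, of an exact repair with $\rho_{K+1}-\rho_K\ge1/2$ lies between $e^{K/2-1}$ and $e^{O(K\log K)}$. As $h\to\infty$, the largest possible number of disjoint recoveries at budget $h$ is*

$$\Omega(\log h/\log\log h)\quad\text{and}\quad O(\log h\,\log\log h).$$

*The implied constants depend only on $m$.*

*Proof idea.* A query missed by $K$ clients is unlikely to be supplied by the next one, unless the repair contains exponentially many queries. For the construction, we arrange that each client misses some rare state and no two clients miss the same one. A query with $q-1$ rare states can then block at most $q-1$ clients. Apps. E and F give the proofs.

## 5 Conclusion

For evenly divided i.i.d. samples, divisibility characterises the limiting readiness profiles of exact repairs, and a packing condition characterises their deterministic limiting costs. These results settle which dependence on a fixed client count the model allows, when tasks may grow without restriction. The tasks we construct are large, and we make no claim about how often the effect occurs in benchmark networks. It remains open whether a rise of $1/2$ between $K$ and $K+1$ clients is possible with $e^{O(K)}$ queries.

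## References

Anonymous. When does causal repair ordering survive federated evidence formation? Submission to *ICLR*, 2027.

Z. W. Birnbaum, J. D. Esary, and A. W. Marshall. A stochastic characterization of wear-out for components and systems. *Annals of Mathematical Statistics*, 37, 1966.

J. Edmonds and D. R. Fulkerson. Bottleneck extrema. *Journal of Combinatorial Theory*, 8, 1970.

H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability*, 20, 1992.

S. Franz and M. Leone. Replica bounds for optimization problems and diluted spin systems. *Journal of Statistical Physics*, 111, 2003.

M. Hahn, A. Zajak, D. Heider, and A. H. Ribeiro. Federated causal discovery across heterogeneous datasets under latent confounding. arXiv:2603.05149, 2026.

M. Karoński, E. R. Scheinerman, and K. B. Singer-Cohen. On random intersection graphs: the subgraph problem. *Combinatorics, Probability and Computing*, 8, 1999.

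M. Kocaoglu. Characterization and learning of causal graphs with small conditioning sets. In *NeurIPS*, 2023.

K. Lee, B. Ribeiro, and M. Kocaoglu. Constraint-based causal discovery from a collection of conditioning sets. In *UAI*, PMLR 286, 2025.

D. Leong, A. G. Dimakis, and T. Ho. Distributed storage allocations. *IEEE Transactions on Information Theory*, 58, 2012.

L. H. Loomis and H. Whitney. An inequality related to the isoperimetric inequality. *Bulletin of the AMS*, 55, 1949.

C. Meek. Strong completeness and faithfulness in Bayesian networks. In *UAI*, 1995.

R. D. Shachter. Bayes-Ball: the rational pastime. In *UAI*, 1998.

T. Verma and J. Pearl. Equivalence and synthesis of causal models. In *UAI*, 1990.

Z. Wang, P. Ma, and S. Wang. Towards practical federated causal structure learning. In *ECML PKDD*, 2023.

# Appendix

Below, "with high probability" means with probability tending to one. A client *misses* a set of states if fewer than $m$ of its records lie in that set. Summing the first $m$ binomial terms gives, for $0<p\le1/2$,

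$$\Pr[\mathrm{Bin}(a,p)<m]\le(1+2ap)^m(1-p)^a.\tag{2}$$

## A Proof of the Causal Realisation

**Candidates.** Fix $w_0\in W$. Form $G^\star$ from $D$ by adding binary variables $U_j,V_j$, each with parent set $S_j$, for every $j\in J$. Also add binary variables $X,T$ and the edges $w_0\to X$, $w_0\to T$ and $X\to T$.

For every $A\subseteq J$ that meets all members of $\mathcal R$, form $G_A$ by reversing $X\to T$ and adding $U_j\to V_j$ for $j\in A$. The candidates are $G^\star$ and these graphs. The target is the orientation of the edge between $X$ and $T$. Put $I_j=(U_j,V_j,S_j)$, and say that $(U_j,V_j,S)$ has *type $j$* if $S\supseteq S_j$.

**Disagreements.** We claim that $G_A$ and $G^\star$ disagree exactly on the queries whose type lies in $A$.

Reversing $X\to T$ preserves the skeleton and the unshielded colliders, and hence all labels (Verma & Pearl, 1990). We may therefore ignore the reversal. We use the walk criterion: two vertices are d-connected given $S$ exactly when some walk between them has every collider in $S$ and every other interior vertex outside $S$ (Shachter, 1998). Every connecting walk in $G^\star$ is also one in $G_A$.

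Conversely, take a connecting walk in $G_A$ that is not contained in a single module $\{U_j,V_j\}$. Consider a maximal run of the walk inside a module. Every edge bounding this run points from $S_j$ into the module.

- If the run is interior, with neighbours $w,w'$, it contains a collider $v\in S$. Replace it by $w\to v\leftarrow w'$.
- If the run begins or ends the walk at the endpoint $a$, and has neighbour $w$, replace it by $a\leftarrow w$.

These replacements preserve the collider status of all vertices outside the run. Applying them to all runs gives a connecting walk in $G^\star$.

Only queries with endpoints $U_j,V_j$, $j\in A$, can therefore differ. These endpoints are adjacent in $G_A$. In $G^\star$ they are separated exactly when all their common parents $S_j$ are conditioned on. This proves the claim.

**Part (a).** A query set is exact if and only if its set $J'$ of types meets every $A$ above. This holds if $J'$ contains a member of $\mathcal R$. Otherwise $J\setminus J'$ meets every member of $\mathcal R$, so it is one of the sets $A$, and $J'$ avoids it. Minimal repairs therefore consist of one query of each type in some $R\in\mathcal R$.

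**Part (b).** For a DAG on finite-valued variables with at least two states each, the unfaithful conditional probability tables form a Lebesgue-null set (Meek, 1995). Strictly positive faithful laws are thus dense among its Markov laws. Extend $P$ to a law Markov to $G^\star$, and choose a strictly positive faithful law within total variation $\delta/N$ of the extension. The $N$-fold products are within $\delta$.

**Part (c).** A ready exact repair gives a protocol of the same cost. Conversely, consider the ready queries that an exact protocol asks under $G^\star$. They distinguish $G^\star$ from every $G_A$, since otherwise two candidates with different targets would give the same transcript. These are the only pairs with different targets, so the queries form a ready exact repair. This is the reference-transcript argument of Anonymous (2027, Prop. 2). □

## B Proof of Parity in Binary Networks

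Let $\mu\to\infty$ through the integers, and put

$$n=\lceil\mu e^{\mu/2}\rceil,\qquad p=n^{-3},\qquad N=2\mu n^3.$$

The DAG $D$ has edges $H\to Y_i$ for $i\in[n]$, where $H$ is a fair bit. If $H=1$, all $Y_i$ equal one. If $H=0$, they are independent Bernoulli$(p)$ variables. Call $H=0,\ Y_i=1$ a *false positive of $i$*. The design has a single repair, consisting of all conditioning sets $\{Y_i,Y_j\}$ with $i<j$.

Apply Prop. 1 with $\delta=1/\mu$. The construction in App. A gives binary variables and in-degree at most two. It remains to analyse the design at a fixed $K$.

Let $a_k$ count the records with $H=0$ at client $k$. The following hold with high probability.

1. Every $k$ satisfies $|a_k-\mu n^3/K|\le n^2$, by Chebyshev's inequality.
2. No record has two false positives, since $Nn^2p^2=2\mu/n\to0$.
3. There are at most $n^2$ false positives in total, since their expected number is $\mu n$.

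On these events, every client has at least $m$ records in the cells $(0,0)$ and $(1,1)$ of every pair. The other two cells count the false positives of $i$ and of $j$. A client is thus ready for $\{Y_i,Y_j\}$ exactly when it has at least $m$ false positives of each index.

Now condition only on an $H$-column satisfying item 1. The false-positive counts are independent $\mathrm{Bin}(a_k,p)$ variables, and $(1-p)^{a_k}=e^{-\mu/K+o(1)}$.

**Odd $K$.** By (2), the probability that the false positives of some index are missed by at least $(K+1)/2$ clients is at most

$$n\,2^K\big(O(\mu^m)e^{-\mu/K}\big)^{(K+1)/2}=\mu^{O(1)}e^{-\mu/(2K)}\to0.$$

So, with high probability, every index has at least $m$ false positives at each client in some strict majority. Any two strict majorities intersect, and the repair is ready.

**Even $K$.** Divide the clients into two equal groups. A given index has no false positive in a given group with probability $e^{-\mu/2+o(1)}$. Since $ne^{-\mu/2}\to\infty$, with high probability some $i\le n/2$ has none in the first group and some $j>n/2$ has none in the second. No client is then ready for $\{Y_i,Y_j\}$. By Prop. 1(a), no exact repair is ready. □

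## C Proof of the Readiness Characterisation

If $K\mid K'$, every client of $\Gamma_{K'}$ is contained in a client of $\Gamma_K$. This proves Thm. 2(a).

### C.1 Reduction

For part (b), it suffices to prove the following claim.

*Fix $L$ and $f:[L]\to(0,1)$ with $f(q)\ge f(K)$ whenever $q\mid K$. There are designs, one for each large $N$ and each with a single repair, whose readiness tends to $f(K)$ for all $K\le L$.*

Indeed, apply the claim to the functions $(Lf_i+1)/(L+2)$, using independent variables for different $i$. Choose one $N$ that makes all errors at most $1/L$. Repeat conditioning sets under fresh indices until the repair sizes increase strictly. This does not affect readiness. Finally, apply Prop. 1 with $\delta=1/L$ and let $L\to\infty$.

### C.2 Construction

Let $\Phi$ be the standard normal distribution function. Put $\varepsilon=1/(4L^2)$ and $t_q=\Phi^{-1}(1-f(q))$. Then $t_q\le t_K$ whenever $q\mid K$.

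Each record is *active* with probability $1/2$. We build one family of conditioning sets for each $q\in[L]$, and all families share this activity bit. For family $q$, set

$$\kappa=-\ln(1-\varepsilon/q),\qquad \lambda=\kappa N/2,\qquad n=\big\lceil e^{(1-2\varepsilon)\lambda/q}\big\rceil,\qquad B=\big\lceil n^{-q}e^{\lambda+\kappa t_q\sqrt N/2}\big\rceil.$$

Thus $\ln B=2\varepsilon\lambda+O(\sqrt N)$.

The family has $B$ independent copies. In each copy, an active record receives a uniform colour in $[q]$. It also receives each of $n$ marks independently with probability $\varepsilon$. A *cell* specifies a copy, a colour and a mark. An active record belongs to a given cell with probability $\varepsilon/q$.

For a copy $u$ and a tuple $\ell=(\ell_1,\dots,\ell_q)\in[n]^q$, define $Z_{u,\ell}\in\{0,\dots,q\}$ as follows. It equals $i$ if the record is active and has colour $i$ and mark $\ell_i$ in copy $u$. If there is no such $i$, it equals zero. The repair consists of all sets $\{Z_{u,\ell}\}$ from all $L$ families.

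### C.3 Readiness of One Family

Fix $K\le L$. Let $a_k$ count the active records at client $k$, and write $a=\sum_ka_k=N/2+\xi\sqrt N/2$. By the central limit theorem, $\xi$ converges in law to a standard normal variable. With high probability,

$$|a_k-N/(2K)|\le N^{2/3}\ \text{ for all }k,\qquad |\xi-t_q|\ge N^{-1/4}\ \text{ for all }q.$$

Condition on activity bits with these properties. All estimates below are uniform over them.

The inactive records ensure that no client misses state zero. A query is therefore unready exactly when each client misses one of its $q$ cells. By (2), client $k$ misses a given cell with probability at most $N^{O(1)}e^{-\kappa a_k}$, and different clients are independent. Also,

$$Bn^qe^{-\kappa a}=(1+o(1))\exp\{\kappa\sqrt N(t_q-\xi)/2\}.\tag{3}$$

**Case 1: $q\nmid K$.** An unready query has a cell missed by at least $\lceil K/q\rceil$ clients, and

$$\frac{\lceil K/q\rceil}{K}\ge\frac1q+\frac1{qK}\ge\frac1q+4\varepsilon.$$

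Take a union bound over the $Bqn$ cells and the subsets of clients. The probability of an unready query is at most

$$\exp\Big\{\lambda\Big(2\varepsilon+\frac{1-2\varepsilon}q-\frac1q-4\varepsilon\Big)+o(N)\Big\}\to0.$$

**Case 2: $\xi>t_q$.** A given query is unready with probability at most $N^{O(1)}e^{-\kappa a}$. There are $Bn^q$ queries. By (3), the probability that any is unready is at most $N^{O(1)}e^{-\kappa N^{1/4}/2}\to0$.

**Case 3: $q\mid K$ and $\xi<t_q$.** Divide the clients into $q$ groups of $K/q$ clients. Group $i$ has $b_i=N/(2q)+o(N)$ active records. Fix a copy, and let $X_i$ count the marks carried by no active record of colour $i$ in group $i$. Then $\mathbb EX_i=ne^{-\kappa b_i}$.

An active record has colour $i$ and at least one of two given marks with probability $(2-\varepsilon)\varepsilon/q$. Bernoulli's inequality gives $1-(2-\varepsilon)\varepsilon/q\le e^{-(2-\varepsilon)\kappa}$. Hence, for large $N$,

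$$\mathbb EX_i^2\le\mathbb EX_i\big(1+ne^{-(1-\varepsilon)\kappa b_i}\big)=\mathbb EX_i\big(1+e^{-\varepsilon\lambda/q+o(N)}\big)\le2\,\mathbb EX_i.$$

By Cauchy–Schwarz, $\Pr[X_i>0]\ge\mathbb EX_i/2$. The groups are independent, so all $X_i$ are positive with probability at least $2^{-q}n^qe^{-\kappa a}$.

In that event, choose a mark $\ell_i$ counted by each $X_i$. Every client in group $i$ misses state $i$ of the corresponding variable, so its query is unready. The copies are conditionally independent. By (3), some query is unready with probability at least $1-\exp\{-2^{-q}Bn^qe^{-\kappa a}\}\to1$.

### C.4 Combining the Families

Outside an event of probability $o(1)$, the repair is ready exactly when

$$\xi>\max_{q\mid K}t_q=t_K.$$

Its readiness tends to $1-\Phi(t_K)=f(K)$. This proves the claim and Thm. 2. □

*Proof of Cor. 1.* Let $\pi_K(i)\in[r]$ be the required rank of repair $i$. The functions $f_i(K)=1/(rK+\pi_K(i))$ decrease in $K$ and give the required rankings.

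For the second statement, use the prescribed values on the given set. Assign the value one to $K=1$ and to all proper divisors of members of the set, and zero elsewhere. These functions satisfy the hypothesis of Thm. 2(b). □

## D Proof of the Cost Characterisation

### D.1 Necessity

Assume the left side of (1). We may suppose that $c'=c(K')$ is finite. If $K\mid K'$, then $M_K\le M_{K'}$ on every sample, and we are done.

Otherwise $K\lfloor K'/K\rfloor<K'$, so $c'\le K\lfloor K'/K\rfloor$. When $M_{K'}\le c'$, some $c'$ clients of $\Gamma_{K'}$ supply a repair of cost at most $c'$. Hence some fixed set of $c'$ clients does so with probability at least $2^{-K'}(1-o(1))$.

For large $N$, we have $\lfloor K'/K\rfloor\lceil N/K'\rceil\le\lfloor N/K\rfloor$. Thus $\Gamma_K$ contains disjoint blocks of records with the sizes of those $c'$ clients, each block inside one client. The blocks have the same joint law as those clients. Therefore $\Pr[M_K\le c']\ge2^{-K'}(1-o(1))$. Since $M_K=c(K)$ with high probability, $c(K)\le c'$.

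### D.2 Sufficiency

Fix $L$, and let $N>2mL^3$ be a multiple of $m\cdot L!$. Give each record a uniform label in $[LN^2]$. All labels are distinct with probability at least $1-1/L$. We work on this event.

For each label set $A$ whose size is a positive multiple of $m$ below $N$, fix a partition of $A$ into blocks of size $m$. Let $Z_A$ report the block containing the record's label, or zero if the label is outside $A$. A client is ready for $\{Z_A\}$ exactly when it holds every label in $A$ and at least $m$ other records.

For each $q\le L$ with $c(q)<\infty$, put

$$a_q=N/q-m,\qquad b_q=\min\{c(q),q\}.$$

For every family of $b_q$ disjoint label sets of size $a_q$, include a *$q$-repair* consisting of the corresponding sets $\{Z_A\}$. Pad it by repetition to size $c(q)$. Use fresh indices for every repair, so that none contains another. To keep $\mathcal R$ non-empty in all cases, add one repair that conditions on a variable with more than $N$ states. It is never ready.

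Let $K\le L$. A client of size $N/K$ is ready for $\lfloor q/K\rfloor$ suitably chosen disjoint sets of size $a_q$, because $a_q+m=N/q$. It cannot hold $x=\lfloor q/K\rfloor+1$ such sets, since $xK\ge q+1$ gives

$$xa_q\ge N/K+N/L^2-m(L+1)>N/K.$$

So some $q$-repair is ready if and only if $b_q\le K\lfloor q/K\rfloor$. It follows that

$$M_K=\min\{c(q):q\le L,\ c(q)<\infty,\ b_q\le K\lfloor q/K\rfloor\}.$$

By (1), every value in this set is at least $c(K)$. If $c(K)$ is finite, the choice $q=K$ attains it. Hence $M_K=c(K)$ for all $K\le L$.

Apply Prop. 1 with $\delta=1/L$ and let $L\to\infty$. Part (c) of that proposition gives the adaptive statement. □

## E Proof of the Bounds for Short Repairs

For a non-empty query set $\mathcal J$, let $x_s(\mathcal J)$ be the probability that one table of $s$ i.i.d. records is ready for all of $\mathcal J$.

**Lemma 1 (Single-client scaling).** *The quantity $(1-x_s(\mathcal J))^{1/s}$ is non-increasing in $s\ge1$.*

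*Proof.* We use the Loomis–Whitney inequality for product probability measures (Finner, 1992). For a set $E$ in a product of $s+1$ spaces, it states that $\Pr(E)^s\le\prod_{i=1}^{s+1}\Pr(E_i)$, where $E_i$ is the projection forgetting coordinate $i$. Let $E$ be the set of tables of size $s+1$ that are not ready for all of $\mathcal J$. Deleting a record preserves this property, so $(1-x_{s+1})^s\le(1-x_s)^{s+1}$. □

**Proof of Thm. 4(a).** The failure probability is the product, over all records, of $(1-x_s)^{1/s}$, where $s$ is the size of the record's client. For each $v\ge1$, the number of records in clients of size at least $v$ is

$$\min\big\{N,\ v\max\{0,N-(v-1)K\}\big\}.$$

This is non-increasing in $K$. Lem. 1 therefore shows that the failure probability is non-decreasing in $K$. □

**Proof of Thm. 4(b).** Client $k$ of $\Gamma_K$ has $\lceil(N-k+1)/K\rceil$ records. Each of the first $K$ clients of $\Gamma_{K+1}$ is no larger than its counterpart in $\Gamma_K$. Together they therefore supply $\mathcal Q$ with probability at most $\rho_K$.

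Let $\mathcal J$ be the set of queries they fail to supply. Let $r_I$ be the probability that client $K+1$ is ready for $I$. This client is a smallest one, so $\Pr[I\in\mathcal J]\le e^{-Kr_I}$. It is also independent of $\mathcal J$. With $\max\varnothing=0$,

$$\rho_{K+1}-\rho_K\le\mathbb E\max_{I\in\mathcal J}r_I\le\int_0^\infty\min\{1,he^{-Ky}\}\,dy=\frac{1+\ln h}{K}.\qquad\square$$

**Proof of Thm. 4(c).** By part (a) and Thm. 2(a), we may assume $h,K\ge2$. Put

$$u=\ln(hK)/\sqrt K,\qquad \tau=u/\sqrt K,\qquad t=N/K,\qquad s=N/K'.$$

The claim is trivial unless $u\le1/5$, so assume this.

Delete every query $I$ with $x_t(\{I\})>\tau$. This does not decrease $\rho_{K'}$, and it increases $\rho_K$ by at most $he^{-\tau K}=1/K$. Every non-empty set $\mathcal J$ of remaining queries has $x_t(\mathcal J)\le\tau$. Lem. 1 and the bound $-\ln(1-y)\le y+y^2$ on $[0,1/2]$ give

$$K'x_s(\mathcal J)\le-K'\ln(1-x_s(\mathcal J))\le-K\ln(1-x_t(\mathcal J))\le Kx_t(\mathcal J)+u^2.\tag{4}$$

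In particular, $x_s(\mathcal J)\le2\tau K/K'$.

Let $g(a,b)$ be the probability that $a$ tables of size $t$ and $b$ tables of size $s$, all independent, supply the remaining queries. Let $\mathcal J$ be the set they fail to supply. Then

$$g(a+1,b)-g(a,b)=\mathbb E[x_t(\mathcal J);\mathcal J\ne\varnothing]\in[0,\tau],$$

$$g(a,b+1)-g(a,b)=\mathbb E[x_s(\mathcal J);\mathcal J\ne\varnothing]\in[0,2\tau K/K'].$$

For $\theta\in[0,1]$, let $\Psi(\theta)$ be the expectation of $g$ at independent Poisson variables with means $\theta K$ and $(1-\theta)K'$. Differentiating the Poisson weights and using (4) gives

$$\Psi'(\theta)=\mathbb E[Kx_t(\mathcal J)-K'x_s(\mathcal J);\mathcal J\ne\varnothing]\ge-u^2.$$

A Poisson variable of mean $v$ has mean absolute deviation at most $\sqrt v$. The increment bounds thus give

$$|\Psi(1)-g(K,0)|\le\tau\sqrt K=u,\qquad|\Psi(0)-g(0,K')|\le2\tau K/\sqrt{K'}\le2u.$$

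For the original repair, we conclude that $\rho_{K'}-\rho_K\le1/K+3u+u^2\le5u$. □

## F Proof of the Nearly Shortest Recoveries

Each variable below has one common state and a fixed number of rare states with probabilities proportional to $1/N$. As $N\to\infty$, its rare-state counts at the clients converge to independent Poisson variables, and no client misses its common state. We calculate in this limit, for $L\le K\le3L/2$.

### F.1 Queries That Need Many Clients

Let $\nu=C'\ln L$ and $n=\lceil\nu e^\nu\rceil$. Let $Y$ take each value in $[n]$ with probability $\nu L/N$, and the value zero otherwise. At each client, every rare value has a Poisson count with mean in $[2\nu/3,\nu]$. The probability of missing it lies between $e^{-\nu}$ and $(1+\nu)^me^{-2\nu/3}$.

Consider the event that every client misses some rare value and no rare value is missed by two clients. It fails with probability at most

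$$2Le^{-\nu}+4L^2(1+\nu)^{2m+1}e^{-\nu/3}.$$

For a sufficiently large $C'=C'(m,\delta)$, this is at most $\delta/4$ for every $L\ge2$, and $n\ge2L$.

For $A\subseteq[n]$, let $Z_A\in A\cup\{0\}$ equal $Y$ if $Y\in A$, and zero otherwise. Fix $q\in\mathcal K$. On the event above, the sets $\{Z_A\}$ with $|A|=q-1$ are all ready if and only if $K\ge q$. Indeed, if $K<q$, some such $A$ contains a missed value for every client. If $K\ge q$, the values in any such $A$ block at most $q-1$ clients.

### F.2 One Query That Needs Few Clients

Let $Y_q$ have $d$ rare states, each of probability $(q+\tfrac12)(\ln d)/N$. As $d\to\infty$, a client misses each of them with probability $d^{-(q+1/2)/K+o(1)}$, independently.

If $K\le q$, then with high probability no client misses a state. If $K\ge q+1$, then with high probability every client does. Fix $d$ so that these statements fail with probability at most $\delta/4$ for each relevant $q$ and $K$.

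### F.3 Completing the Proofs

*Proof of Thm. 5.* For each $q\in\mathcal K$, include one repair consisting of $\{Y_q\}$ and all $\{Z_A\}$ with $|A|=q-1$. Its size is at most $n^{2L}+1\le e^{CL\ln L}$ for a suitable $C(m,\delta)$. In the Poisson limit, its readiness is within $\delta/2$ of $\mathbf 1[K=q]$.

Choose $N$ to be a multiple of $(2L)!$ large enough that the Poisson approximations add an error of at most $\delta/4$. Apply Prop. 1 with error $\delta/4$. By part (a) of that proposition, the greatest readiness is attained by one of the repairs just listed. □

*Proof of Cor. 2.* The lower bound $e^{K/2-1}$ follows from Thm. 4(b). The upper bound on size follows from Thm. 5 with $L=K$, $\mathcal K=\{K+1\}$ and $\delta=1/4$.

To obtain many recoveries, let $\mathcal K$ consist of $L+1,L+3,\dots$ up to $3L/2$, again with $\delta=1/4$. All relevant client counts divide the $N$ chosen above. The intervals $[q-1,q)$, $q\in\mathcal K$, are $\Omega(L)$ disjoint recoveries at any budget $h\ge e^{CL\ln L}$. We may take $L=\Omega(\log h/\log\log h)$.

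Conversely, $F_K^h$ satisfies the bounds of Thm. 4(b) and (c), since it is a maximum of functions that do. A recovery starting at $K$ therefore requires $\sqrt K\le10\ln(hK)$, so $K\le K_0=O(\log^2h)$. In a family of disjoint recoveries, all but the last end by $K_0$. Their total rise is at most

$$\sum_{K\le K_0}\frac{1+\ln h}{K}=O(\log h\,\log\log h).$$

Each rises by at least $1/2$, which bounds their number. □
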